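\documentclass[11pt]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\EE}{\widetilde{\mathsf E}}
\newcommand{\PP}{\widetilde{\mathsf P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the mortality revealed by an annuity purchase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
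In the model of De Angelis and Stabile an investor converts a fund into a life
annuity when her wealth reaches a time-dependent boundary. We ask whether this
boundary determines her \emph{subjective} mortality force. Suppose that the true
mortality forces are smooth and positive, and that the sign condition of that
model holds up to the deadline $T$. We prove that the beliefs which produce the
same boundary form a one-parameter family. For all but one value of the fund's
expected return, regularity at $T$ singles out the true belief: it is determined
within the H\"older class $C^m[0,T]$ if and only if $m>3/2$, and on bounded
subsets of that class the recovery is H\"older stable with optimal exponent
$1-3/(2m)$. We also find the threshold in the exceptional case. Finally, among
analytic laws with a mild tail condition, such as Gompertz--Makeham laws, any
final piece of the boundary determines the volatility and both the subjective
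and the \emph{objective} mortality force.
\end{abstract}

\maketitle

\section{Introduction}

The buyer of a life annuity usually knows more about her own health than the
company that sells it. The company prices the contract with a public life table,
while the buyer values it with survival probabilities that nobody else observes.
Her decisions can be observed, however, and they carry information. Finkelstein
and Poterba \cite{FP} show that the type of contract chosen predicts longevity,
and Einav, Finkelstein and Schrimpf \cite{EFS} use the choice of a guarantee
period to estimate private information about mortality. This paper is about the
information carried by the \emph{timing} of the purchase.

In the literature on timing the buyer's beliefs are an input. Milevsky and Young
\cite{MY} distinguish a subjective mortality force $\mu^S$ from an objective
force $\mu^O$. When wealth must be annuitized all at once they obtain a
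deterministic date, which is a single number and so cannot determine the
function $\mu^S$. Hainaut and Deelstra \cite{HD} consider an investor who holds
a fund and must convert it by a deadline $T$. Her strategy is described by a
whole curve $t\mapsto b(t)$ in the time-wealth plane.

De Angelis and Stabile \cite{DS} analyse this curve for a lognormal fund and
general $C^1$ mortality forces. Under a sign condition they prove that $b$ is
locally Lipschitz, and they derive a non-linear integral equation for it. Later
work treats random mortality \cite{BDS,Bu} and, for general diffusions,
continuous differentiability of Lipschitz boundaries \cite{DL}.

We keep the model of \cite{DS} and reverse the question: \emph{does $b$
determine $\mu^S$?} Mortality after $T$ enters the problem only through the
money's worth $f(T)$, the ratio of the subjective value of the annuity to its
price at the deadline. The unknown is therefore the pair
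$(\mu^S|_{[0,T]},f(T))$, which we call a belief. We assume that $\mu^O$ is
smooth, and that the true belief is smooth, has positive force and satisfies the
sign condition of \cite{DS} on the closed interval $[0,T]$. Competing beliefs
need not satisfy the sign condition. The answer has three parts.

First, the beliefs that produce $b$ form a one-parameter family, indexed by
$f(T)$, and all of them are of class $C^{3/2}$ (Theorem \ref{thm:family}). So in
the $C^1$ class of \cite{DS} the answer is negative.

Second, apart from one exceptional value of the fund's expected return, the true
belief is the only member of the family that lies in $C^m[0,T]$ for some
$m>3/2$. Among beliefs bounded in $C^m$, an error $\eps$ in the boundary causes
an error of order at most $\eps^{1-3/(2m)}$ in the belief, and this exponent is
optimal (Theorem \ref{thm:stab}). The missing number $f(T)$ is given by an
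explicit formula (Proposition \ref{prop:formula}). In the exceptional case $3/2$
is replaced by $n+3/2$, where $n\le\infty$ is the order of vanishing at $T$ of an
explicit function of the annuity price.

Third, one curve can determine two functions. Suppose that $\mu^O$ and the
volatility are unknown as well. Among models with analytic forces that satisfy
our assumptions and a mild tail condition, the boundary on any interval
$[T-\delta,T]$ determines the volatility, $\mu^S$ and $\mu^O$, even at ages
beyond the deadline (Theorem \ref{thm:two}). This fails if the forces are only
assumed to be $C^\infty$.

The closest earlier work is by Kruse and Strack \cite{KS}. They fix a payoff and
a boundary, and under a single crossing condition they find the additive
function of time that makes the boundary optimal. It is unique up to a constant.
Their integral equation, written with a reflected diffusion, is our starting
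point. Related equations follow from the representation theorem of Bank and El
Karoui \cite{BEK}, as in \cite{CF}. In \cite{KS} the part of the payoff that
depends on the state is known. Here it contains the unknown mortality, and their
result does not decide identification.

Other inverse problems of this kind rely on more data. Hobson and Klimmek
\cite{HK} use the values of a family of stopping problems, and Hussein et
al.~\cite{HLIS} recover several coefficients of a Stefan problem from additional
heat moments. In dynamic discrete choice the discount factor, which plays the
role of our survival probability, is in general not identified \cite{MT}, and
exclusion restrictions are used to recover it \cite{AD}. We are not aware of an
earlier result in which the regularity of the data decides whether a stopping
boundary determines them.

The mechanism is the following. The gain from waiting has the form $a(t)y-c(t)$,
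where $y$ is wealth, and optimality of a given boundary is a linear relation
between $a$ and $c$. When this relation is expanded at the deadline, the Taylor
coefficients of $c-b(T)a$ appear with integer powers of $T-t$. Those of $a$
appear, to leading order, with half-integer powers, multiplied by universal
constants. We show that none of these constants vanishes, except the one that
corresponds to rescaling the payoff. For smooth data the two kinds of terms
cannot cancel, so one relation determines two Taylor series.

Section \ref{sec:model} sets up the inverse problem and Section
\ref{sec:boundary} collects the properties of the boundary that we need. Section
\ref{sec:family} describes the beliefs that share a boundary, and Section
\ref{sec:ident} contains the identification results. Section \ref{sec:final}
discusses their scope. Two technical proofs are in the Appendix.

\section{Problem formulation}\label{sec:model}

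For real $m\ge0$ we write $C^m$ for the usual H\"older space on $[0,T]$, and
$\|\cdot\|$ for the supremum norm. The letter $C$ stands for positive constants
that may change from line to line.

\subsection{The fund and the two mortality forces}
Let $B$ be a Brownian motion, and let $\cT_{t,T}$ be the set of stopping times
of its augmented filtration with values in $[t,T]$. The fund follows
\[
dX_t=(\theta-\alpha)X_t\,dt+\sigma X_t\,dB_t,
\]
with expected return $\theta$, dividend rate $\alpha\ge0$ and volatility
$\sigma>0$. We set $Z_t=\exp(\sigma B_t-\sigma^2t/2)$, $Z_{t,v}=Z_v/Z_t$ and
$d\PP=Z_T\,d\P$.

The forces $\mu^S,\mu^O:[0,\infty)\to[0,\infty)$ are continuous functions of the
time elapsed since the investor joined the fund. We abbreviate $\mu=\mu^S$. The
investor discounts at rate $\rho>0$ and the insurer at rate $\widehat\rho>0$.
The price of a unit annuity, the investor's discount factor and the money's
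worth are
\[
\pi(t)=\int_t^\infty e^{-\int_t^v(\widehat\rho+\mu^O(u))du}dv,\qquad
D(t)=e^{-\int_0^t(\rho+\mu(u))du},\qquad
f(t)=\frac{\int_t^\infty D(v)dv}{\pi(t)D(t)}.
\]

\subsection{The stopping problem}
The investor receives dividends until the purchase, and leaves the fund as a
bequest if she dies earlier. The purchase involves a fixed fee or incentive
$K\neq0$. As shown in \cite[Sec.~2]{DS}, her value function is given by
\[
D(t)V(t,x)=\sup_{\tau\in\cT_{t,T}}\E\Big[\int_t^\tau(\alpha+\mu(v))D(v)X_v\,dv
+\Phi(\tau)(X_\tau-K)\,\Big|\,X_t=x\Big],\qquad \Phi:=Df.
\]
We measure wealth by its expected value at the deadline,
$y=e^{(\theta-\alpha)(T-t)}x$. This multiplies the boundary of \cite{DS} by a
known factor. By It\^o's formula, $w:=DV-\Phi\cdot(x-K)$ satisfies
\begin{equation}\label{w}
w(t,y)=\sup_{\tau\in\cT_{t,T}}\E\int_t^\tau\big(a(v)\,yZ_{t,v}-c(v)\big)dv,
\end{equation}
where
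\begin{equation}\label{ac}
a=e^{-(\theta-\alpha)(T-t)}\big(\Phi'+(\theta-\alpha)\Phi+(\alpha+\mu)D\big),
\qquad c=K\Phi'.
\end{equation}
Problem \eqref{w} makes sense for any pair of continuous functions $(a,c)$. Its
continuation region is $\{w>0\}$, and the first exit time from that region is
optimal \cite[Cor.~2.9]{PS}.

\subsection{The inverse problem}
A \emph{belief} is a pair $(\mu,\varphi)$ with $\mu\in C[0,T]$, $\mu\ge0$ and
$0<\varphi<1/(\rho\pi(T))$. The number $\varphi$ stands for $f(T)$. If
$\mu(T)>0$, every such $\varphi$ is attained by an extension of $\mu$ to
$[0,\infty)$ that is as regular as $\mu$. On $[0,T]$ we have
\begin{equation}\label{Phi}
\pi(t)\Phi(t)=\int_t^TD(v)dv+D(T)\pi(T)\varphi,
\end{equation}
and conversely
\begin{equation}\label{back}
D=-(\pi\Phi)',\qquad \mu=-\frac{D'}{D}-\rho,\qquad
\frac1\varphi=-\pi'(T)-\pi(T)\frac{\Phi'(T)}{\Phi(T)}.
\end{equation}
Multiplying $\Phi$ by a positive constant changes neither $(\mu,\varphi)$ in
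\eqref{back} nor the continuation region. We say that any such multiple
\emph{represents} the belief. So $\Phi\in C^2$ represents a belief if and only
if $D=-(\pi\Phi)'$ satisfies the linear inequalities
\begin{equation}\label{cone}
D>0,\qquad -D'\ge\rho D,\qquad 0<\rho\pi(T)\Phi(T)<D(T).
\end{equation}

Since $(\alpha+\mu)D=(\pi\Phi)''+(\rho-\alpha)(\pi\Phi)'$, the function $a$ is
linear in $\Phi$:
\begin{equation}\label{A}
a=\cA\Phi:=e^{-(\theta-\alpha)(T-t)}\big(\pi\Phi''+\kappa\Phi'+\Delta\Phi\big),
\end{equation}
where $\kappa:=1+2\pi'+(\rho-\alpha)\pi$ and
\begin{equation}\label{Delta}
\Delta:=\pi''+(\rho-\alpha)\pi'+\theta-\alpha .
\end{equation}

From now on $(\mu,\varphi)$ is the true belief, and $\Phi,D,a,c$ refer to it.
Other beliefs carry a tilde. Unless we say otherwise, $\mu^O$ and all parameters
are fixed and known. The next assumption is in force throughout.

\begin{assumption}\label{ass}
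The forces $\mu^O$ and $\mu$ are $C^\infty$ on $[0,T]$, and $\mu>0$ there. There
is a sign $\iota\in\{-1,1\}$ such that $\iota a>0$ and $\iota c>0$ on $[0,T]$.
\end{assumption}

In the notation of \cite{DS}, $a$ is a positive multiple of $g$ and
$c=-KD\ell$. So the sign condition is Assumption 4.3 of that paper, extended to
the endpoints. It holds for instance if $\mu^S=\mu^O$, $\rho=\widehat\rho$ and
$K(\theta-\rho)<0$.

We say that a belief, or a pair $(\tilde a,\tilde c)$, \emph{has boundary}
$\tilde b$ if $\tilde b:[0,T]\to(0,\infty)$ is continuous and the continuation
region is
\[
\{(t,y):\ t<T,\ \iota(y-\tilde b(t))>0\}.
\]
Finally we define
\begin{equation}\label{mstar}
n:=\inf\{j\ge0:\ \Delta^{(j)}(T)\ne0\}\in\{0,1,\dots,\infty\},\qquad
m_*:=n+\tfrac32 .
\end{equation}
These numbers do not depend on the belief. Since $\pi$ does not depend on
$\theta$, we have $m_*=3/2$ for all but one value of $\theta$.

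\section{Properties of the optimal boundary}\label{sec:boundary}

We begin with the behaviour of the boundary near $T$. Formula \eqref{ratio} is a
ratio index in the sense of Gittins \cite{Gi}. The square-root law \eqref{sqrt}
is familiar from American options \cite{EKK,LV}. We include a short proof for
our setting. Let $\gamma:=c/a$.

\begin{lemma}\label{lem:b}
The true belief has a boundary $b$, with $b(T)=\gamma(T)$ and
\begin{equation}\label{ratio}
\iota b(t)=\inf_{\tau\in\cT_{t,T},\ \E\tau>t}\ \iota\,
\frac{\E\int_t^\tau c(v)dv}{\E\int_t^\tau a(v)Z_{t,v}dv},\qquad t<T.
\end{equation}
It is locally Lipschitz on $[0,T)$, and
\begin{equation}\label{lip}
|b'(t)|\le C(T-t)^{-1/2}\ \text{ a.e.},\qquad
\iota(\gamma(t)-b(t))\ge C^{-1}(T-t)^{1/2}.
\end{equation}
There is a universal constant $\zeta\in(0,\infty)$ such that
\begin{equation}\label{sqrt}
b(T-s)=b(T)\big(1-\iota\zeta\sigma\sqrt s\big)+O(s).
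\end{equation}
\end{lemma}

\begin{proof}
Let $J_\tau$ be the ratio in \eqref{ratio}. The expectation in \eqref{w} is
positive if and only if $\iota(y-J_\tau)>0$. So \eqref{ratio} describes the
continuation region. This part uses only the continuity and the signs of $a$
and $c$.

Next, for $k>0$ and $\tau\in\cT_{0,1}$ we claim that
\begin{equation}\label{occ}
\E\int_0^\tau\cosh(kB_u)du\le e^{k^2/2}\,\E\tau .
\end{equation}
Let $G(u)=\E\int_0^{u\wedge\tau}\cosh(kB_r)dr$. Since $\cosh\ge1$, It\^o's
formula gives, for a.e.\ $u$,
\[
G'(u)\le\P(\tau>u)+\E[\cosh(kB_{u\wedge\tau})-1]=\P(\tau>u)+\tfrac12k^2G(u).
\]
Gronwall's inequality proves \eqref{occ}.

By Brownian scaling, $\iota b(T-h^2)=\inf_\tau\iota J_\tau(h)$, where now
$\tau\in\cT_{0,1}$, $\E\tau>0$ and
\[
J_\tau(h)=\frac{\E\int_0^\tau c(T-h^2+h^2u)\,du}
{\E\int_0^\tau a(T-h^2+h^2u)\,e^{\sigma hB_u-\sigma^2h^2u/2}\,du},
\qquad 0\le h\le\sqrt T .
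\]
Divide the numerator and the denominator by $\E\tau$. By \eqref{occ} both are
then bounded, together with two derivatives in $h$, uniformly in $\tau$. Both
are also bounded away from zero. For the denominator this follows from
\eqref{occ} and
$(\E\tau)^2\le\E\int_0^\tau e^{\sigma hB_u}du\cdot\E\int_0^\tau e^{-\sigma hB_u}du$.
Hence $h\mapsto b(T-h^2)$ is positive and Lipschitz, which gives the first bound
in \eqref{lip}. Moreover, uniformly in $\tau$,
\[
J_\tau(h)=\gamma(T)\Big(1-\sigma h\,\frac{\E\int_0^\tau B_udu}{\E\tau}\Big)+O(h^2).
\]
By symmetry of $B$ this gives \eqref{sqrt} with
$\zeta:=\sup_\tau\E\int_0^\tau B_udu\,/\,\E\tau$. This constant is finite by
\eqref{occ}. It is positive, as $\tau=\frac12+\frac12\mathbf 1_{\{B_{1/2}>0\}}$
shows.

The same expansion holds, with uniform constants, for any shorter horizon
$t+h^2\le T$. Shortening the horizon can only increase the infimum in
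\eqref{ratio}. Therefore
$\iota(\gamma(t)-b(t))\ge\zeta\sigma h\min\gamma-Ch^2$. Taking for $h$ a small
fixed multiple of $\sqrt{T-t}$ gives the second bound in \eqref{lip}.
\end{proof}

\subsection{A linear equation for the payoff}
For a positive continuous curve $\tilde b$ and $0\le t\le v\le T$, define
\[
Y_{t,v}:=\iota\max_{t\le u\le v}\iota\,\tilde b(u)Z_{u,v},\qquad
R_{\tilde b}(t,v):=\E Y_{t,v}.
\]
The process $Y_{t,\cdot}$ is wealth started on the curve and reflected there
into the continuation side. Clearly
\begin{equation}\label{Rlip}
|R_{\tilde b}(t,v)-R_b(t,v)|\le C\|\tilde b-b\| .
\end{equation}
Equation \eqref{lin} below is the equation of Kruse and Strack \cite{KS}. We
give a proof because we need its necessity without their single crossing
condition, that is, with no sign assumption on $\tilde a$.

\begin{proposition}\label{prop:lin}
Let $\tilde a,\tilde c\in C[0,T]$. If $(\tilde a,\tilde c)$ has boundary
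$\tilde b$, then
\begin{equation}\label{lin}
\int_t^T\tilde c(v)\,dv=\int_t^T\tilde a(v)R_{\tilde b}(t,v)\,dv,
\qquad t\in[0,T].
\end{equation}
Conversely, if \eqref{lin} holds and $\iota\tilde a>0$, then
$(\tilde a,\tilde c)$ has boundary $\tilde b$.
\end{proposition}

\begin{proof}
Fix $t<T$, let $\tilde w$ be the value \eqref{w} of the pair, and set
\[
\tau_y:=\inf\{v\ge t:\ \iota(yZ_{t,v}-\tilde b(v))\le0\}\wedge T .
\]
For $v<T$ we have $\{\tau_y>v\}=\{\iota(yZ_{t,v}-Y_{t,v})>0\}$. Define
\begin{equation}\label{W}
W(t,y):=\E\int_t^{\tau_y}\tilde a(v)(yZ_{t,v}-Y_{t,v})dv
=\E\int_t^T\iota\tilde a(v)\big[\iota(yZ_{t,v}-Y_{t,v})\big]^+dv .
\end{equation}
This function is Lipschitz in $y$ and vanishes when
$\iota(y-\tilde b(t))\le0$. For a.e.\ $y$,
\begin{equation}\label{Wy}
W_y(t,y)=\E\int_t^{\tau_y}\tilde a(v)Z_{t,v}dv=\EE\int_t^{\tau_y}\tilde a(v)dv .
\end{equation}

\emph{Step 1 (necessity).} Here $\tau_y$ is optimal. The payoff of $\tau_y$ is
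an affine function of the initial wealth, which touches the convex function
$\tilde w(t,\cdot)$ from below at $y$. Its slope is the right-hand side of
\eqref{Wy}. So $\tilde w_y=W_y$ a.e. Both functions vanish at $\tilde b(t)$,
hence $\tilde w=W$. Comparing \eqref{w} and \eqref{W} we get
\[
\E\int_t^{\tau_y}\tilde c(v)dv=\E\int_t^{\tau_y}\tilde a(v)Y_{t,v}dv .
\]
Let $y\to\infty$ if $\iota=1$, and $y\to0$ if $\iota=-1$. Then $\tau_y\to T$,
and dominated convergence gives \eqref{lin}.

\emph{Step 2 (sufficiency).} Let $\tau\in\cT_{t,T}$. We use \eqref{lin} at $t$
and, through the strong Markov property, at $\tau$. This shows that the payoff
of $\tau$ equals
\[
\E\int_t^\tau\tilde a(v)(yZ_{t,v}-Y_{t,v})dv
+\E\int_\tau^T\tilde a(v)(Y_{\tau,v}-Y_{t,v})dv .
\]
The first term is at most $W(t,y)$ and the second is non-positive. So
$\tilde w(t,y)=0$ when $\iota(y-\tilde b(t))\le0$. Otherwise take
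$\tau=\tau_y$. On $\{\tau_y<T\}$ the maximum of $\iota\tilde b(u)/Z_u$ over
$[t,\tau_y]$ is attained at $\tau_y$, so the second term vanishes. Hence
$\tilde w(t,y)=W(t,y)>0$.
\end{proof}

From now on $R:=R_b$. The positivity of the constants $\omega_j$ in the next
lemma is what makes identification possible.

\begin{lemma}\label{lem:R}
The kernel $R$ is continuous, $R(t,t)=b(t)$, and $v\mapsto\iota R(t,v)$ is
non-decreasing. There is a universal continuous function $\varrho$ on $[0,1]$
such that, uniformly in $u\in[0,1]$,
\begin{equation}\label{Rexp}
R(T-s,T-su)=b(T)\big(1+\iota\sigma\varrho(u)\sqrt s\big)+O(s).
\end{equation}
The constants $\omega_j:=-\int_0^1u^j\varrho(u)du$ satisfy $\omega_0=0$, and
$\omega_j>0$ for all $j\ge1$.
\end{lemma}

\begin{proof}
The first claims follow from
$\iota R(t,v)=\EE\max_{t\le u\le v}\iota b(u)/Z_u$. By \eqref{sqrt} and Brownian
scaling and symmetry, \eqref{Rexp} holds with
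\begin{equation}\label{xi}
\varrho(u):=\E\,\xi_{1-u},\qquad
\xi_r:=\max_{0\le q\le r}\big(B_r-B_q-\zeta\sqrt{1-q}\big).
\end{equation}
For the true belief, \eqref{lin} reads
\begin{equation}\label{linscaled}
\int_0^1c(T-su)du=\int_0^1a(T-su)R(T-s,T-su)du .
\end{equation}
The terms of order $\sqrt s$ give $\omega_0=0$.

By \eqref{Rexp} and the monotonicity of $R$, the function $\varrho$ is
non-increasing. It has mean zero and $\varrho(1)=-\zeta<0$, so it vanishes at
some $u_0\in(0,1)$. For $j\ge1$ we can write
$\omega_j=-\int_0^1(u^j-u_0^j)\varrho(u)du$. The integrand is non-positive, and
it is negative near $u=1$. Hence $\omega_j>0$.
\end{proof}

\subsection{The equation in differential form}
We need a notation for estimates that scale with the distance from $T$. Let
$\lambda_0=0$, and $\lambda_k=k/2-1/4$ for $k\ge1$. For $p\in\mathbb R$, let
$\cO^p_k$ be the set of functions $F$ on $[0,T)$ such that the family
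\[
u\mapsto\delta^{-p}F(T-\delta u),\qquad 0<\delta\le T,
\]
is bounded in $C^{\lambda_k}[\frac12,1]$ (in $L^\infty$ if $k=0$). The
intersection $\cO^p_\infty$ of these sets consists of the smooth functions with
$|F^{(j)}(t)|\le C_j(T-t)^{p-j}$ for all $j\ge0$. We use the following
elementary rules freely.
\begin{itemize}
\item $\cO^p_k\cdot\cO^q_k\subset\cO^{p+q}_k$, and $\cO^p_k\subset\cO^q_k$ if
$p\ge q$.
\item If $F\in\cO^p_0$ is locally Lipschitz and $F'\in\cO^{p-1}_k$, then
$F\in\cO^p_{k+1}$.
\item If $F\in\cO^p_k$ and $|F(t)|\ge C^{-1}(T-t)^p$, then $1/F\in\cO^{-p}_k$.
\end{itemize}
The next result is proved in the Appendix.

\begin{proposition}\label{prop:N}
We have $b'\in\cO^{-1/2}_\infty$. There is a linear operator $N$ on $C[0,T]$,
depending only on $b$, $\sigma$ and $\iota$, such that for all
$\tilde a\in C[0,T]$:
\begin{itemize}
\item[(i)] $|N\tilde a(t)|\le C\int_t^T|\tilde a(v)|(v-t)^{-1/2}dv$;
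\item[(ii)] $t\mapsto\int_t^T\tilde a(v)R(t,v)dv$ is $C^1$, with derivative
$-b\cdot(\tilde a+N\tilde a)$;
\item[(iii)] if $\tilde a\in\cO^p_k$ with $p\ge0$, then
$N\tilde a\in\cO^{p+1/2}_{k+1}$.
\end{itemize}
\end{proposition}

\section{Beliefs that share a boundary}\label{sec:family}

We can now describe every belief that is consistent with the observed boundary.

\begin{theorem}\label{thm:family}
Under Assumption \ref{ass} there are an interval $\cJ$, containing $\varphi$ in
its interior, and functions $\mu_\psi$, $\psi\in\cJ$, such that the beliefs with
boundary $b$ are exactly the pairs $(\mu_\psi,\psi)$, $\psi\in\cJ$. Each
$\mu_\psi$ is $C^\infty$ on $[0,T)$ and belongs to $C^{m_*}[0,T]$.
\end{theorem}

\begin{proof}
\emph{Step 1 (a Volterra equation).} Let $\tilde\Phi\in C^2$. By Proposition
\ref{prop:N}(ii), the pair $(\cA\tilde\Phi,K\tilde\Phi')$ satisfies \eqref{lin}
with $\tilde b=b$ if and only if
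\begin{equation}\label{volt}
\cA\tilde\Phi+N\cA\tilde\Phi=K\tilde\Phi'/b\qquad\text{on }[0,T].
\end{equation}
Prescribe $\tilde\Phi(T)$ and $\tilde\Phi'(T)$, and express $\tilde\Phi'$ and
$\tilde\Phi$ by integrating $\tilde\Phi''$ from $T$. Since $\pi>0$, equation
\eqref{volt} takes the form $\tilde\Phi''=F+\cV\tilde\Phi''$. Here $F$ is
continuous and depends linearly on the terminal values, and $\cV$ is a linear
operator on $C[0,T]$ that obeys the bound in Proposition \ref{prop:N}(i). By
induction,
\[
|\cV^jF(t)|\le\frac{C^j}{\Gamma(1+j/2)}\,\sup_{[t,T]}|F| .
\]
So there is exactly one solution, and it satisfies
\begin{equation}\label{neumann}
|\tilde\Phi''(t)|\le C\sup_{[t,T]}|F| .
\end{equation}

The solutions of \eqref{volt} therefore form a two-dimensional space. It
contains $\Phi$, and $\Phi'(T)=c(T)/K\ne0$. So it is spanned by $\Phi$ and the
solution $\Psi$ with
\[
\Psi(T)=1,\qquad \Psi'(T)=0 .
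\]

\emph{Step 2 (the family).} By Proposition \ref{prop:lin}, a belief with
boundary $b$ is represented by a solution of \eqref{volt}. By \eqref{back}, the
value $\tilde\varphi$ fixes the ratio $\tilde\Phi'(T)/\tilde\Phi(T)$, hence the
solution up to a factor, hence $\tilde\mu$. Let $\cJ$ be the set of values
$\tilde\varphi$ that occur.

If two functions represent beliefs with boundary $b$, then so do their convex
combinations. Indeed \eqref{cone} is preserved, and the value functions combine
linearly because the same stopping time is optimal for both. Since
$\tilde\varphi$ varies continuously along a segment, $\cJ$ is an interval.

For small $|\chi|$ the function $\Phi+\chi\Psi$ satisfies \eqref{cone}, because
$\mu>0$, and it satisfies the sign condition of Assumption \ref{ass}. By
Proposition \ref{prop:lin} it represents a belief with boundary $b$. For this
belief
\begin{equation}\label{phichi}
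\frac1{\tilde\varphi}=-\pi'(T)-\pi(T)\frac{\Phi'(T)}{\Phi(T)+\chi}.
\end{equation}
The right-hand side has non-zero derivative at $\chi=0$, so $\varphi$ is
interior to $\cJ$.

\emph{Step 3 (regularity).} By \eqref{back} it remains to show that $\Psi$ is
smooth on $[0,T)$ and belongs to $C^{n+7/2}$. We use only that
$\Delta\in\cO^n_\infty$. If $n=\infty$, the argument therefore applies with
every finite integer in place of $n$. Set $\hat a=\cA\Psi$, so that
\begin{equation}\label{sys}
\pi\Psi''=e^{(\theta-\alpha)(T-t)}\hat a-\kappa\Psi'-\Delta\Psi,\qquad
\hat a=K\Psi'/b-N\hat a .
\end{equation}
For $\Psi$, the function $F$ of Step 1 is a bounded multiple of $\cA1+N\cA1$,
which is $O((T-t)^n)$. So \eqref{neumann} gives $\Psi'\in\cO^{n+1}_0$. The same
series argument, applied to the second equation in \eqref{sys}, gives
$\hat a\in\cO^{n+1}_0$.

Suppose that $\Psi',\hat a\in\cO^{n+1}_k$. The first equation gives
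$\Psi''\in\cO^n_k$, so $\Psi'\in\cO^{n+1}_{k+1}$. The second equation and
Proposition \ref{prop:N} then give $\hat a\in\cO^{n+1}_{k+1}$. By induction,
\[
\Psi',\ \hat a\in\cO^{n+1}_\infty,\qquad N\hat a\in\cO^{n+3/2}_\infty .
\]
In particular $\hat a$ has $n+1$ bounded derivatives. By the first equation,
$\Psi$ has $n+3$ bounded derivatives.

Now differentiate the second equation $n+2$ times. The term $\Psi^{(n+3)}/b$ is
bounded. For $1\le i\le n+2$,
\[
\big|\Psi^{(n+3-i)}\,(1/b)^{(i)}\big|\le C(T-t)^{i-1}(T-t)^{1/2-i}=C(T-t)^{-1/2},
\]
and $(N\hat a)^{(n+2)}$ obeys the same bound. Hence $\hat a^{(n+2)}$, and then
$\Psi^{(n+4)}$, is $O((T-t)^{-1/2})$. It follows that $\Psi^{(n+3)}$ is
$\frac12$-H\"older on $[0,T]$.
\end{proof}

\begin{remark}
Let $\mu^S=\mu^O$ be smooth and positive, $\rho=\widehat\rho$ and
$K(\theta-\rho)<0$. This investor agrees with the insurer, so $\varphi=1$. By
Theorem \ref{thm:family} her purchase rule is also the rule of some investors
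who find the annuity cheap at the deadline, and of some who find it expensive.
All of them have $C^1$ mortality forces on $[0,T]$.
\end{remark}

\section{Identification of the mortality forces}\label{sec:ident}

The next lemma separates integer from half-integer powers in \eqref{lin}. It is
stated for approximate solutions, so that it gives stability as well as
uniqueness.

\begin{lemma}\label{lem:sep}
For each real $m>1$ there are $C>0$ and $\delta_0\in(0,1\wedge T]$ with the
following property. Let $\hat a,\hat c$ have $C^m$ norms at most $M$, with
$\hat c(T)=0$. Suppose that, for some $\eps\ge0$ and $\delta\in(0,\delta_0]$,
\begin{equation}\label{res}
\Big|\int_t^T\big(\hat c(v)-\hat a(v)R(t,v)\big)dv\Big|\le\eps\,(T-t)
\end{equation}
for all $t\in[T-\delta,T]$. Then, for all integers $0\le j<m$,
\[
|\hat a^{(j)}(T)|+|\hat c^{(j)}(T)|\le C\,\delta^{-j-1/2}\,(\eps+M\delta^m).
\]
\end{lemma}

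\begin{proof}
Condition \eqref{res} says that $|Q(s)|\le\eps$ for $0<s\le\delta$, where
\[
Q(s):=\int_0^1\big(\hat c-b(T)\hat a\big)(T-su)\,du
-\int_0^1\hat a(T-su)\big(R(T-s,T-su)-b(T)\big)du .
\]
Letting $s\to0$ gives $b(T)|\hat a(T)|\le\eps$. By Taylor's formula,
\[
\hat a(T-s)=\sum_{0\le j<m}a_js^j+O(Ms^m),\qquad
\big(\hat c-b(T)\hat a\big)(T-s)=\sum_{0\le j<m}d_js^j+O(Ms^m).
\]
Insert these expansions and \eqref{Rexp} into $Q$. The term with $a_0$ in the
second integral is $O(\eps)$, and we obtain
\[
\Big|\sum_{0\le j<m}\frac{d_j}{j+1}s^j
+\iota\sigma b(T)\sum_{1\le j<m}\omega_ja_js^{j+1/2}\Big|
\le C\Big(\eps+Ms^m+\sum_{1\le j<m}|a_j|s^{j+1}\Big).
\]
Put $s=\delta x$ with $x\in[0,1]$, and let
\[
S:=\sum_{0\le j<m}|d_j|\delta^j+\sum_{1\le j<m}|a_j|\delta^{j+1/2}.
\]
The finitely many functions $x^j$ and $x^{j+1/2}$ are linearly independent on
$[0,1]$, and $\omega_j\ne0$ for $j\ge1$ by Lemma \ref{lem:R}. Taking the
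supremum over $x$ therefore gives $S\le C(\eps+M\delta^m+\sqrt\delta\,S)$. If
$\delta_0$ is small the last term can be absorbed on the left. The claim
follows, since the Taylor coefficients of $\hat c$ are $d_j+b(T)a_j$.
\end{proof}

\subsection{The subjective force}

\begin{theorem}\label{thm:stab}
Let Assumption \ref{ass} hold and let $n<\infty$. Fix a real $m>m_*$ and
$M>\|\mu\|_{C^m}$.
\begin{itemize}
\item[(i)] There is a constant $C$ such that every belief
$(\tilde\mu,\tilde\varphi)$ with $\|\tilde\mu\|_{C^m}\le M$ that has a boundary
$\tilde b$ satisfies
\begin{equation}\label{stab}
\|\tilde\mu-\mu\|+|\tilde\varphi-\varphi|\le C\,\|\tilde b-b\|^{\,1-m_*/m}.
\end{equation}
\item[(ii)] The exponent is optimal. There is a sequence of $C^\infty$ beliefs
as in (i), with $0<\|\tilde b-b\|\to0$, along which each term on the left of
\eqref{stab} is at least a positive constant times $\|\tilde b-b\|^{1-m_*/m}$.
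\end{itemize}
\end{theorem}

\begin{proof}
Recall that $\Psi\in C^{m_*+2}$. Extend it to $\mathbb R$ in the same class, and
convolve it at scale $\delta\le1$ with a smooth compactly supported kernel of
integral one that has enough vanishing moments. This gives
$\Psi_\delta\in C^\infty$ with
\begin{equation}\label{moll}
\|\Psi_\delta-\Psi\|_{C^2}\le C\delta^{m_*},\qquad
\|\Psi_\delta\|_{C^{m+2}}\le C\delta^{m_*-m}.
\end{equation}
The left-hand side of \eqref{stab} is bounded. So for (i) it is enough to show
that it is at most $C\delta^{m-m_*}$ whenever $\delta\in(0,\delta_0]$ and
$\|\tilde b-b\|\le\delta^m$.

\emph{Step 1 (the terminal value).} Let $\tilde\Phi$ be given by \eqref{Phi} for
the belief $(\tilde\mu,\tilde\varphi)$. It is bounded in $C^{m+2}$. Set
\[
\lambda:=\tilde\Phi'(T)/\Phi'(T),\qquad \hat\Phi:=\tilde\Phi-\lambda\Phi,\qquad
\chi:=\hat\Phi(T),\qquad (\hat a,\hat c):=(\cA\hat\Phi,K\hat\Phi').
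\]
Then $\hat a$ and $\hat c$ are bounded in $C^m$, and $\hat c(T)=0$. By
Proposition \ref{prop:lin} and \eqref{Rlip}, the bound \eqref{res} holds for all
$t\in[0,T]$ with $\eps=C\delta^m$. Lemma \ref{lem:sep} gives
\[
|\hat a^{(j)}(T)|+|\hat\Phi^{(j+1)}(T)|\le C\delta^{m-m_*},\qquad 0\le j\le n+1 .
\]
Differentiate the identity
$\Delta\hat\Phi=e^{(\theta-\alpha)(T-t)}\hat a-\pi\hat\Phi''-\kappa\hat\Phi'$
exactly $n$ times at $T$. The left-hand side becomes $\Delta^{(n)}(T)\chi$. The
right-hand side involves only the derivatives just bounded. Hence
\begin{equation}\label{chi}
|\chi|\le C\delta^{m-m_*}.
\end{equation}

\emph{Step 2 (propagation from $T$).} The function $\Theta:=\hat\Phi-\chi\Psi$
satisfies $\Theta(T)=\Theta'(T)=0$. Since $\Psi$ solves \eqref{volt}, the pair
$(\cA\Theta,K\Theta')$ also satisfies \eqref{res} on $[0,T]$. Let
\[
L(t):=\max_{[t,T]}|\Theta'|,\qquad G(t):=\int_t^T\cA\Theta(v)dv,
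\]
with $L=0$ on $(T,\infty)$. Integration by parts gives
\begin{gather*}
\big|G(t)+e^{-(\theta-\alpha)(T-t)}\pi(t)\Theta'(t)\big|\le C\int_t^TL(v)dv,\\
\int_t^T\cA\Theta(v)R(t,v)dv=b(t)G(t)+\int_t^TG(v)R(t,dv).
\end{gather*}
In particular $|G|\le CL$. Together with \eqref{res} these relations yield
\[
|\Theta'(t)|\le C\delta^m+C_1\int_t^TL(v)\big(dv+\iota R(t,dv)\big).
\]
By Lemma \ref{lem:R}, $\iota R(t,dv)$ is a positive measure of bounded mass, and
$R$ is uniformly continuous. So there is $h>0$ such that $dv+\iota R(t,dv)$
gives mass at most $1/(2C_1)$ to $[t,(t+h)\wedge T]$, for every $t$. Then
\[
|\Theta'(t)|\le C\delta^m+\tfrac12L(t)+CL(t+h).
\]
The right-hand side is non-increasing in $t$, so it also bounds $L(t)$. After
finitely many steps of length $h$ we get $\|\Theta\|_{C^1}\le C\delta^m$.

\emph{Step 3 (proof of (i)).} Let $\Theta_\delta:=\hat\Phi-\chi\Psi_\delta$. By
Step 2, \eqref{moll} and \eqref{chi}, we have
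$\|\Theta_\delta\|_{C^1}\le C\delta^m$ and $\|\Theta_\delta\|_{C^{m+2}}\le C$.
The interpolation inequality for H\"older norms gives
\[
\|\Theta_\delta\|_{C^2}\le C\big(\delta^{-1}\|\Theta_\delta\|_{C^1}
+\delta^m\|\Theta_\delta\|_{C^{m+2}}\big)\le C\delta^{m-1}.
\]
Since $m_*>1$, it follows that $\|\hat\Phi\|_{C^2}\le C\delta^{m-m_*}$. Both
discount factors equal one at time zero, so $|1-\lambda|=|(\pi\hat\Phi)'(0)|$.
Therefore $\|\tilde\Phi-\Phi\|_{C^2}\le C\delta^{m-m_*}$. Finally, $\tilde D$ is
bounded away from zero, $\tilde\mu=-\tilde D'/\tilde D-\rho$ and
$\tilde\varphi=\tilde\Phi(T)/\tilde D(T)$. This proves \eqref{stab}.

\emph{Step 4 (proof of (ii)).} Now let $\chi=\chi_0\delta^{m-m_*}$ and
$\tilde\Phi=\Phi+\chi\Psi_\delta$. By \eqref{moll},
$\|\tilde\Phi-\Phi\|_{C^{m+2}}\le C\chi_0$. So for a small fixed $\chi_0>0$ the
function $\tilde\Phi$ represents a belief that satisfies Assumption \ref{ass}
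and $\|\tilde\mu\|_{C^m}\le M$. By Lemma \ref{lem:b} this belief has a boundary
$\tilde b$.

The belief represented by $\Phi+\chi\Psi$ has boundary $b$, and
$\|\tilde\Phi-(\Phi+\chi\Psi)\|_{C^2}\le C\delta^m$. So the two pairs $(a,c)$
agree up to factors $1+O(\delta^m)$. Formula \eqref{ratio} applies to both, and
it gives $\|\tilde b-b\|\le C\delta^m$.

Let $\delta\to0$. Since $\Psi_\delta\to\Psi$ in $C^2$, the ratio
$(\tilde\varphi-\varphi)/\chi$ has a non-zero limit by \eqref{phichi}. By
\eqref{back}, $(\tilde\mu-\mu)/\chi$ converges uniformly to $((\pi\Psi)'/D)'$.
If this limit vanished identically, $\Psi$ would be smooth on $[0,T]$. Then
$\Phi+\chi\Psi$ would give other smooth beliefs with boundary $b$, contradicting
(i). So both terms on the left of \eqref{stab} are at least
$C^{-1}\delta^{m-m_*}$ for small $\delta$. By (i), $\tilde b\ne b$, and (ii)
follows.
\end{proof}

Theorems \ref{thm:family} and \ref{thm:stab} together locate the threshold.

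\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold and let $m\in[0,\infty]$. The true belief is the
only belief with force in $C^m[0,T]$ and boundary $b$ if and only if $m>m_*$.
\end{corollary}

For example, if $\mu^O$ is constant then $\Delta=\theta-\alpha$. When
$\theta\ne\alpha$ the threshold is $3/2$. When $\theta=\alpha$ the true belief
is not determined even within $C^\infty$.

In the generic case the belief can be reconstructed explicitly. Note that $R$ is
computed from $b$, $\sigma$ and $\iota$ alone.

\begin{proposition}\label{prop:formula}
Let Assumption \ref{ass} hold and let $\Delta(T)\ne0$. There are numbers
$r_1,r_2$ such that
\[
\frac1s\int_{T-s}^TR(T-s,v)\,dv=b(T)\big(1+r_1s+r_2s^{3/2}\big)+O(s^2).
\]
With all functions evaluated at $T$,
\begin{equation}\label{formula}
\frac1\varphi=-\pi'-\frac{\pi\Delta}
{K/b-\kappa+\pi\big(2r_1+\iota r_2/(\sigma\omega_1)\big)},\qquad
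\omega_1=\frac{2\zeta^3}{5(1+\zeta^2)},
\end{equation}
where $\zeta\approx0.639$. Once $\varphi$ is known, $\mu$ is obtained from the
linear equation \eqref{volt} and from \eqref{back}.
\end{proposition}

\begin{proof}
Write $a(T-s)=a(T)(1+a_1s)+O(s^2)$ and $c(T-s)=c(T)(1+c_1s)+O(s^2)$. Recall that
$c(T)=b(T)a(T)$. By \eqref{linscaled} and \eqref{Rexp},
\[
\int_0^1R(T-s,T-su)du=b(T)\Big(1+\tfrac12c_1s
-a_1s\big(\tfrac12-\iota\sigma\omega_1\sqrt s\big)\Big)+O(s^2).
\]
So $r_1=(c_1-a_1)/2$ and $r_2=\iota\sigma\omega_1a_1$, which gives
$c_1=2r_1+\iota r_2/(\sigma\omega_1)$. Also $c_1=-\Phi''(T)/\Phi'(T)$. By
\eqref{A}, the identity $c(T)=b(T)a(T)$ now reads
\[
\Delta\,\Phi/\Phi'=K/b-\kappa+\pi c_1\qquad\text{at }T.
\]
The left-hand side is non-zero, and \eqref{back} gives the formula for
$\varphi$. The constants $\omega_1$ and $\zeta$ are computed in the Appendix.
\end{proof}

\subsection{Both forces and the volatility}
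Lemma \ref{lem:sep} does not use the link \eqref{A} between $a$ and $c$. It
therefore applies when the annuity price is unknown too.

\begin{theorem}\label{thm:two}
Fix $\theta,\alpha,\rho,\widehat\rho,K$ and $T$. For $i=1,2$ let
$(\sigma_i,\mu^S_i,\mu^O_i)$ be a model that satisfies Assumption \ref{ass},
with boundary $b_i$. Suppose that $\mu^S_i$ and $\mu^O_i$ are real analytic on
$[0,\infty)$, and that
\begin{equation}\label{tail}
\int_0^\infty\mu^S_i(t)dt=\infty,\qquad \lim_{t\to\infty}D_i(t)f_i(t)=0 .
\end{equation}
If $b_1=b_2$ on $[T-\delta,T]$ for some $\delta>0$, then $\sigma_1=\sigma_2$,
and $\mu^S_1=\mu^S_2$ and $\mu^O_1=\mu^O_2$ on $[0,\infty)$.
\end{theorem}

\begin{proof}
By \eqref{sqrt} we have $\iota_1\sigma_1=\iota_2\sigma_2$, so the signs and the
volatilities agree. The two kernels $R(t,v)$ then agree for $t\ge T-\delta$.

Let $(a_i,c_i)$ be the pairs \eqref{ac} of the two models, and set
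$\lambda=c_2(T)/c_1(T)$. By Proposition \ref{prop:lin}, the pair
$(a_2-\lambda a_1,c_2-\lambda c_1)$ satisfies \eqref{res} near $T$ with
$\eps=0$. Apply Lemma \ref{lem:sep} with $m=j+2$ and let $\delta\to0$. It shows
that the $j$-th derivatives of both functions vanish at $T$, for every $j\ge0$.

The functions $D_i$, $\int_t^\infty D_i$ and $\pi_i$ are analytic on
$[0,\infty)$, because they solve linear differential equations with analytic
coefficients. So \eqref{ac} defines analytic functions on $[0,\infty)$, and
\[
a_2=\lambda a_1,\qquad c_2=\lambda c_1\qquad\text{on }[0,\infty).
\]
The second identity and \eqref{tail} give $\Phi_2=\lambda\Phi_1$. The first then
gives $(\alpha+\mu^S_2)D_2=\lambda(\alpha+\mu^S_1)D_1$. Multiply this by
$e^{(\rho-\alpha)t}$ and integrate over $[t,\infty)$. Using \eqref{tail} and
$\alpha\ge0$ we obtain
\[
e^{-\int_0^t(\alpha+\mu^S_2(u))du}=\lambda\,e^{-\int_0^t(\alpha+\mu^S_1(u))du},
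\qquad t\ge0 .
\]
Hence $\lambda=1$ and $\mu^S_1=\mu^S_2$. Since
$\pi_i\Phi_i=\int_t^\infty D_i$, also $\pi_1=\pi_2$. Finally
$\mu^O_i=(1+\pi_i')/\pi_i-\widehat\rho$, so the objective forces agree.
\end{proof}

\begin{remark}
Condition \eqref{tail} holds when both forces are Gompertz--Makeham laws
$A_0+A_1e^{A_2t}$, with $A_0\ge0$ and $A_1,A_2>0$. Indeed $Df\le D/(\rho\pi)$,
where $1/\pi$ grows at most exponentially and $D$ decays faster than any
exponential. So among Gompertz--Makeham models that satisfy Assumption
\ref{ass}, a final piece of the boundary determines $\sigma$ and all six
mortality parameters.
\end{remark}

\section{Final remarks and extensions}\label{sec:final}

\subsection{Smoothness is not enough for two forces}
Theorem \ref{thm:two} fails for $C^\infty$ forces, even if the whole boundary is
observed. Add to $\mu^O$ a non-zero smooth function that is non-negative,
supported in $[0,T-\delta]$ and small in $C^1$. The new price agrees with $\pi$
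on $[T-\delta,\infty)$ and is close to $\pi$ in $C^2$.

Solve \eqref{volt} with the new operator $\cA$, the same $b$ and the terminal
values of $\Phi$. By Step 1 in the proof of Theorem \ref{thm:family}, the
solution equals $\Phi$ on $[T-\delta,T]$ and is close to $\Phi$ in $C^2$. So it
represents a belief, and this belief has boundary $b$ by Proposition
\ref{prop:lin}. The induction of Step 3, run in the classes $\cO^0_k$, shows
that the solution is smooth on $[0,T)$, and hence on $[0,T]$.

\subsection{Observing purchase dates}
Fix $\sigma$, $\iota$ and an initial wealth in the continuation region. Before
$T$, the planned purchase date is the first passage time of a Brownian motion
through a continuous curve. The law of such a time determines the curve
\cite[Thm.~2.5]{EJ}. Hence, among beliefs that have a boundary, Theorem
\ref{thm:family} and Corollary \ref{cor} remain true when the observed object is
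the law of the planned purchase date.

\subsection{What is not covered}
Our identification results use the boundary up to the deadline. They say nothing
about a boundary observed only on $[0,T-\delta]$, or about $T=\infty$. We have
also not treated true beliefs for which $a$ changes sign, in which case the
boundary may be infinite \cite[Sec.~6]{DS}.

\appendix
\section{Technical proofs}

\subsection*{A scaled parabolic estimate}
We use two classical local estimates \cite[Ch.~IV, \S\S9--10]{LSU}. Let $U$ be a
bounded continuous solution of $U_u=\frac{\sigma^2}2U_{zz}+\nu U_z+F$ on
$[\frac14,1]\times[0,\infty)$, with $U(u,0)=0$, where $\nu$ and $F$ depend only
on $u$. Write $C^{\lambda,2\lambda}$ for the parabolic H\"older space on
$[\frac12,1]\times[0,\infty)$.
\begin{itemize}
\item If $\nu$ and $F$ are bounded, the $L^q$ estimates and the Sobolev
embedding bound $U_z$ in $C^{1/4,1/2}$.
\item If $\nu,F\in C^\lambda$ and $2\lambda$ is not an integer, the Schauder
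estimates bound $U_z$ in $C^{\lambda+1/2,\,2\lambda+1}$.
\end{itemize}
The bounds depend only on $\sigma$, $\lambda$, $\sup|U|$ and the stated norms of
$\nu$ and $F$. They apply to continuous distributional solutions. Indeed, by the
maximum principle, such a solution coincides locally with the strong solution
that has the same boundary values.

\begin{lemma}\label{lem:S}
Let $\nu\in\cO^{-1/2}_k$ and $F\in\cO^p_k$. Let $U$ be continuous on
$[0,T)\times[0,\infty)$, with $U(t,0)=0$ and $|U(t,z)|\le C(T-t)^{p+1}$, and let
\begin{equation}\label{pde}
U_t+\tfrac{\sigma^2}2U_{zz}+\nu(t)U_z=-F(t)
\end{equation}
hold in the sense of distributions for $z>0$. Then $U_z$ is continuous on
$[0,T)\times[0,\infty)$, $|U_z(t,z)|\le C(T-t)^{p+1/2}$, and
$U_z(\cdot,0)\in\cO^{p+1/2}_{k+1}$.
\end{lemma}

\begin{proof}
Apply the estimates above to $\delta^{-p-1}U(T-\delta u,\sqrt\delta z)$. This
function is bounded on $[\frac14,1]\times[0,\infty)$, uniformly in $\delta$. Its
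drift $\sqrt\delta\,\nu(T-\delta u)$ and its source $\delta^{-p}F(T-\delta u)$
are uniformly bounded in $C^{\lambda_k}[\frac14,1]$ (in $L^\infty$ if $k=0$).
\end{proof}

\subsection*{Proof of Proposition \ref{prop:N}}
\emph{Step 1 (definition of $N$, and (i)).} Under $\PP$ the process
$v\mapsto\iota\log(yZ_{t,v}/b(v))$ is a Brownian motion with volatility $\sigma$
and drift
\[
\nu:=\iota\big(\sigma^2/2-b'/b\big).
\]
By \eqref{lip}, $\nu\in\cO^{-1/2}_0$. For $z\ge0$ and $y=b(t)e^{\iota z}$, let
$P(t,z):=\EE\int_t^{\tau_y}\tilde a(v)dv$, with $\tau_y$ as in the proof of
Proposition \ref{prop:lin}.

On $[t,(t+v)/2]$ we have $|\nu|\le C(v-t)^{-1/2}$. Comparison with a Brownian
motion that has this constant drift, followed by scaling, gives
$\PP(\tau_y>v)\le Cz(v-t)^{-1/2}$. Hence
\begin{equation}\label{Pbound}
|P(t,z)|\le Cz\int_t^T|\tilde a(v)|(v-t)^{-1/2}dv,\qquad
|P(t,z)|\le\int_t^T|\tilde a(v)|dv .
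\end{equation}
By the strong Markov property, $P-\int_t^T\tilde a$ is space-time harmonic for
the wealth process under $\PP$ in the continuation region. So $P$ is continuous
and solves \eqref{pde} with $F=\tilde a$ for $z>0$. By \eqref{Pbound} it
vanishes continuously at $z=0$. Lemma \ref{lem:S}, with $k=p=0$, allows us to
define the continuous function
\[
N\tilde a(t):=\iota\,\tfrac{\sigma^2}2\,P_z(t,0)\quad(t<T),\qquad N\tilde a(T):=0 .
\]
Property (i) follows from \eqref{Pbound}.

\emph{Step 2 (proof of (ii)).} Let $H(t)=\int_t^T\tilde a(v)R(t,v)dv$, and fix
$0<t<T$. For $v\ge t$ and small $h>0$,
\[
Y_{t-h,v}-Y_{t,v}=\iota\big[\iota(Y_{t-h,t}Z_{t,v}-Y_{t,v})\big]^+ .
\]
The variable $Y_{t-h,t}$ is independent of the increments of $B$ after $t$. So
\eqref{W} gives
\[
H(t-h)-H(t)=\int_{t-h}^t\tilde a(v)R(t-h,v)dv+\E\,W(t,Y_{t-h,t}).
\]
On the continuation side, \eqref{Wy} reads
$W_y(t,y)=P(t,\iota\log(y/b(t)))$. It follows that $W(t,y)/(y-b(t))^2$ is
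bounded there, and that it tends to $N\tilde a(t)/(\sigma^2b(t))$ as
$y\to b(t)$.

Since $b$ is locally Lipschitz, $\iota(Y_{t-h,t}-b(t))/\sqrt h$ converges in law
to $\sigma b(t)\max_{[0,1]}B$, with bounded fourth moments. The limit has second
moment $\sigma^2b(t)^2$. Therefore $H$ has left derivative
$-b\cdot(\tilde a+N\tilde a)$. Both $H$ and this left derivative are continuous,
and (ii) follows.

\emph{Step 3 (regularity of $b$, and (iii)).} We use a bootstrap of the kind
introduced by Schaeffer \cite{Sc} for the Stefan problem. Take $\tilde a=a$. By
\eqref{lin} and (ii),
\[
q:=P_z(\cdot,0)=\frac{2\iota}{\sigma^2}\Big(\frac cb-a\Big)
=\frac{2\iota a}{\sigma^2b}(\gamma-b).
\]
By Lemma \ref{lem:b}, $|q(t)|$ is comparable to $\sqrt{T-t}$.

Suppose that $b'\in\cO^{-1/2}_k$, which is true for $k=0$. Then
$b,1/b\in\cO^0_{k+1}$ and $\nu,q'\in\cO^{-1/2}_k$. Hence
$q\in\cO^{1/2}_{k+1}$ and $1/q\in\cO^{-1/2}_{k+1}$. The coefficients in
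\eqref{pde} do not depend on $z$, so $U:=P_z-q$ solves \eqref{pde} with $F=q'$.
It is continuous, vanishes at $z=0$, and is $O(\sqrt{T-t})$ by Lemma
\ref{lem:S} applied to $P$. We apply Lemma \ref{lem:S} to $U$ with $p=-1/2$. It
shows that $P_{zz}$ is continuous up to $z=0$ and that
$P_{zz}(\cdot,0)\in\cO^0_{k+1}$.

Now integrate the equation for $P$ over a compact time interval and let
$z\downarrow0$. Since $P(\cdot,0)=0$, we get
\[
\nu q=-a-\tfrac{\sigma^2}2P_{zz}(\cdot,0)\qquad\text{a.e.}
\]
So $\nu\in\cO^{-1/2}_{k+1}$, and the same holds for
$b'=b\cdot(\sigma^2/2-\iota\nu)$. By induction, $b'$ and $\nu$ belong to
$\cO^{-1/2}_\infty$. Property (iii) then follows from Lemma \ref{lem:S} and the
second bound in \eqref{Pbound}.\hfill$\square$

\subsection*{The constants $\zeta$ and $\omega_1$}
Let $I_k:=\E[((B_1+\zeta)^+)^k]$ for $k\ge1$, and $I_0:=\P(B_1>-\zeta)$.
Gaussian integration by parts gives $I_{k+1}=\zeta I_k+kI_{k-1}$ for $k\ge1$.
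For $j\ge0$ define
\[
U(u,x):=u^{j+1}x+\frac{\E[((B_u-x)^+)^{2j+3}]}{(2j+3)I_{2j+2}} .
\]
Then $U_u-\frac12U_{xx}=(j+1)u^jx$ and $U_x(u,-\zeta\sqrt u)=0$. Also
$U(0,x)=0$ for $x\ge0$.

The process $\xi$ in \eqref{xi} is a Brownian motion reflected upwards on the
curve $r\mapsto-\zeta\sqrt{1-r}$, with $\xi_0=-\zeta$ and $\xi_1\ge0$. It\^o's
formula for $U(1-r,\xi_r)$ gives $(j+1)\int_0^1u^j\varrho(u)du=U(1,-\zeta)$,
that is,
\[
(j+1)\,\omega_j=\zeta-\frac{I_{2j+3}}{(2j+3)I_{2j+2}} .
\]
Since $\omega_0=0$, we have $I_3=3\zeta I_2$. By the recursion, this says that
$\zeta^2I_1$ equals the standard normal density at $\zeta$. The first quantity
increases in $\zeta>0$ and the second decreases, so the root is unique. Its
value is $\zeta\approx0.639$. The recursion also gives $I_4=3(1+\zeta^2)I_2$ and
$I_5=\zeta I_4+12\zeta I_2$. Hence
\[
2\omega_1=\frac45\Big(\zeta-\frac{\zeta}{1+\zeta^2}\Big),
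\]
which is the value in \eqref{formula}.\hfill$\square$

\end{document}
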